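# Semilinear Control Functions and the Ill-Posedness of Nonparametric Instrumental Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how ill-posed nonparametric instrumental variables (IV) regression remains when the control function has the form $l(U)+g(X)^\top\lambda(U)$ proposed by Christopeit and Hoderlein. The regressor is scalar, the first stage is additive with an error $U$ independent of the instruments, and the target is the derivative of an $s$-smooth structural function at a point.

First, let the first stage be known and let $\lambda$ be polynomial of fixed degree $p$. The minimax rate is the regression rate $n^{-(s-1)/(2s+1)}$ if $U$ is logistic, and $n^{-(s-1)/(2s+2p+1)}$ if $U$ is normal. Without the restriction, both problems allow at best logarithmic rates.

Second, for normal $U$ we determine all continuous $\lambda$ of at most exponential growth that allow a polynomial rate. Finitely many real exponentials give the regression rate. Among functions of polynomial growth, only polynomials give any polynomial rate.

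The explicit rates for polynomials and exponentials survive root-$n$ estimation of the first-stage mean and scale. For polynomial $\lambda$ we also give results on the cost of not knowing the shape of the error density.

**Keywords:** Nonparametric IV, Control Function, Interaction Terms, Minimax Rate, Uncertainty Principle.

## 1 Introduction

Structural relations in economics seldom have a known form, and their arguments are seldom exogenous. The standard model allowing for both is

$$Y=k(X)+\varepsilon,\qquad \mathbb E[\varepsilon|Z]=0.\tag{1.1}$$

Its weakness is ill-posedness. If $X=\Pi(Z)+U$ with a normal or logistic error, no estimator converges faster than a power of $\log n$ over a Hölder class. Newey, Powell and Vella (1999) avoid this by assuming $\mathbb E[\varepsilon|Z,U]=l(U)$, so that the dependence between $\varepsilon$ and $U$ cannot change with $X$.

As an application of their *Model II*, Christopeit and Hoderlein (2004, Section 2.3) propose the intermediate specification

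$$\mathbb E[\varepsilon|Z,U]=l(U)+g(X)^\top\lambda(U),\tag{1.2}$$

with $\lambda$ known and $l,g$ unknown. They suggest, without analysis, that polynomials of high degree might come near to solving (1.1) in general. This raises a question that appears not to have been studied: *how ill-posed is (1.1) once (1.2) holds, and how does the answer depend on $\lambda$?*

We answer it for $U$ independent of $Z$. In the cases we solve, the difficulty is governed not by the decay of the characteristic function of $U$ but by the growth of the ratio

$$\mu(\omega)=\frac{\mathbb E[\lambda(U)e^{i\omega U}]}{\mathbb E[e^{i\omega U}]},\tag{1.3}$$

in which that decay may cancel. With a known first stage, $k$ of smoothness $s>1$, and $g,l$ merely locally Lipschitz with polynomial bounds, we obtain the following rates for $k'$ at a point.

| Error $U$ | Interaction terms $\lambda$ | Minimax rate |
|---|---|---|
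| logistic or Laplace | polynomials of degree $p$ | $n^{-(s-1)/(2s+1)}$ |
| normal | polynomials of degree $p$ | $n^{-(s-1)/(2s+2p+1)}$ |
| normal | finitely many real exponentials | $n^{-(s-1)/(2s+1)}$ |
| normal | $1,\cos u,\sin u$ | $(\log n)^{1-s}$ |
| normal | $1,\max(u,0)$ | no faster than $(\log n)^{(1-s)/2}$ |

Polynomials, exponentials, trigonometric functions and splines can all approximate a general control function. For identification through instruments they are far from interchangeable.

Model (1.1) is studied by Newey and Powell (2003). Its minimax theory is due to Hall and Horowitz (2005), Chen and Reiss (2011) and, for derivatives, Chen and Christensen (2018); see Meunier et al. (2024) for recent work. Those rates are determined by the conditional expectation operator. We keep the same operator and obtain polynomial rates for Hölder functions in severely ill-posed designs. The closest earlier idea is that of Kim and Petrin (2011), who let the control function depend on the instruments and impose the IV moment condition on it. Florens et al. (2008) and Newey and Stouli (2018) use varying coefficient control regressions to identify average structural functions.

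Several tools are borrowed. Completeness of location families with zero-free characteristic function is used as in D'Haultfœuille (2011). Our simplest formula is Stein's (1981) identity, and our classification adapts Hardy's (1933) proof of his uncertainty principle. Replacing inverse density weights by neighbours is in the spirit of Lewbel and Schennach (2007), and Theorem 4.2 is related to Neumann's (1997) deconvolution with an estimated error law.

Section 2 presents the model and identification. Section 3 treats a known first stage, and Section 4 an estimated one. An outlook follows, and proofs are in the appendices.

## 2 Model and Applications

We observe $n$ iid copies of $(Y,X,Z)$ satisfying (1.1) and (1.2), where

$$X=V+U,\qquad V=\Pi(Z),$$

and $U$ is independent of $Z$, with mean zero and density $f$. We take $\lambda=(\lambda_0,\dots,\lambda_J)^\top$ with $\lambda_0=1$. The target is $\theta=k'(0)$; other points follow by translation.

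Put $a=(k+g_0,g_1,\dots,g_J)^\top$. Then (1.2) says that the observable regression is an instance of *Model II*:

$$\mathbb E[Y|Z,U]=m(X,V),\qquad m(x,v)=l(x-v)+a(x)^\top\lambda(x-v).\tag{2.1}$$

**General remark:** We write $\psi^*(\omega)=\int e^{i\omega x}\psi(x)dx$ and $\langle x\rangle=1+|x|$, and $\varphi$ is the standard normal density. Constants $c,C$ may change from line to line.

**Assumptions**

**(A1)** $V$ has moments of all orders and a positive, continuous, bounded density $f_V$.

**(A2)** $U$ has moments of all orders, and $f^*$ has no real zeros. The $\lambda_j$ are continuous and linearly independent, with $\mathbb E|\lambda(U)|^2<\infty$.

**(A3)** For fixed $s>1$ and $L\ge1$, the Hölder norm of order $s$ of $k$ on $[x-1,x+1]$ is at most $L\langle x\rangle^L$. The functions $g,l$ are locally Lipschitz, and $|g|,|g'|,|l|,|l'|\le L\langle\cdot\rangle^L$. Moreover, $\operatorname{Var}(Y|Z,U)\le L\langle X\rangle^L\langle U\rangle^L$.

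These assumptions are in force throughout. Fix $\Pi$ and the law of $Z$, and let $\mathcal P(f,\lambda)$ be the resulting class of distributions.

**Theorem 2.1** *Let $\psi$ and $\Psi_0,\dots,\Psi_J$ be real Schwartz functions with $\Psi^*=\mu\psi^*$. Then*

$$\int k'(x)\psi(x)\,dx=\int a'(x)^\top\Psi(x)\,dx.\tag{2.2}$$

Thus $k$ arises from the regression coefficients by applying the Fourier multiplier $\mu$. Up to additive constants, we have the following examples.

1. For $U\sim N(0,\sigma^2)$ and $\lambda=(1,u)^\top$: $\;k=a_0+\sigma^2a_1'$.
2. For $U\sim N(0,1)$ and $\lambda=(1,e^{cu})^\top$: $\;k(x)=a_0(x)+e^{c^2/2}a_1(x+c)$.
3. For standard Laplace $U$ and $\lambda=(1,u)^\top$: $\;k(x)=a_0(x)+\int_0^\infty[a_1(x+t)-a_1(x-t)]e^{-t}dt$.

The model covers heteroscedastic errors $\varepsilon=Q(V)\eta$, where $Q$ is a polynomial and $(\eta,U)$ is centered normal and independent of $Z$. It also covers $Y=m_0(X)+h(X)\eta$ with smooth $m_0,h$. There, example 1 shows that the IV solution is $m_0+\operatorname{Cov}(\eta,U)h'$.

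**Remark 2.1:** The identifiability condition of Christopeit and Hoderlein excludes a constant from $\lambda$. For polynomials, $g_0=0$ means that $\mathbb E[\varepsilon|X=x,U=0]$ is free of $x$, and this restriction does not weaken as the degree grows. In example 1 it forces $g_1$ to be affine. We therefore admit the constant and let the instruments separate $k$ from $g_0$. The price is that the regression coefficient $a_0'$ is no longer $k'$.

## 3 Estimation with a Known First Stage

Here $\Pi$ and $f$ are known. A rate $\rho_n$ is *attainable* if some estimator has error $O_P(\rho_n)$ uniformly over the class. It is a *lower bound* if, for some $c>0$ and all large $n$, every estimator errs by at least $c\rho_n$ with probability at least $1/4$ under some member of the class. It is *minimax* if it is both.

### 3.1 A General Lower Bound

Since $|\mu|\ge\mu_0=1$, the following relations define $R_n>1$ and $r_n$:

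$$S(R)=\int_1^R\omega^2|\mu(\omega)|^2d\omega,\qquad R_n^{2s-2}S(R_n)=n,\qquad r_n=R_n^{1-s}.\tag{3.1}$$

**Theorem 3.1** *For every $f$ and $\lambda$ satisfying (A2), $r_n$ is a lower bound over $\mathcal P(f,\lambda)$.*

**Remark 3.1:** If $|\mu(\omega)|\asymp\omega^\rho$ as $\omega\to\infty$, then $r_n\asymp n^{-(s-1)/(2s+2\rho+1)}$.

For comparison, drop (1.2). Following Chen and Reiss (2011), compare $k=0$ with $k=c\,\omega^{-s}\sin\omega x$, where $Y-\mathbb E[k(X)|Z]$ is independent standard normal noise. The Kullback–Leibler divergence is at most $nc^2|f^*(\omega)|^2/2$. This gives the lower bounds $(\log n)^{1-s}$ for logistic and $(\log n)^{(1-s)/2}$ for normal errors.

### 3.2 The Estimator

Let $K$ be a real kernel with $K^*\in C_c^\infty(-\frac12,\frac12)$ and $K^*=1$ near zero. Let $\zeta\in C_c^\infty$ satisfy $\zeta(0)=1$. For $R\ge1$ put

$$\psi(x)=RK(Rx)\zeta(x),\qquad \Psi^*=\mu\psi^*.$$

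Fix a nonzero $\chi\ge0$ in $C_c^\infty(-1,1)$, and define

$$\Sigma(x)=\int\chi(v)\lambda(x-v)\lambda(x-v)^\top dv,\qquad e(x,v)=\chi(v)\Sigma(x)^{-1}\lambda(x-v).$$

All our upper bounds concern real analytic $\lambda$, for which $\Sigma(x)$ is nonsingular. The operator $\partial_x+\partial_v$ partials out $l$. Hence the weight

$$w=-(\partial_x+\partial_v)\big[\Psi(x)^\top e(x,v)\big]$$

satisfies, by partial integration and (2.2),

$$\iint wm=\int a'^\top\Psi=\int k'\psi.\tag{3.2}$$

Let $\hat m(x,v)$ be the response $Y_i$ of the point $(X_i,V_i)$ nearest to $(x,v)$, or zero if that point is at distance greater than one. Our estimator is

$$\hat\theta=\iint w(x,v)\,\hat m(x,v)\,dx\,dv.\tag{3.3}$$

It does not require an estimate of $f_V$.

### 3.3 Polynomial Interaction

**(E$_\gamma$)** For some $\kappa>0$ and $0<\kappa_0<2\kappa$, we have $\mathbb Ee^{\kappa|U|}<\infty$ and $f(u)\ge ce^{-\kappa_0|u|}$. On the strip $|\operatorname{Im}\omega|<\kappa$, $f^*$ has no zeros and $|f^{*\prime}/f^*|\le C\langle\omega\rangle^\gamma$. On the real line, $1+|f^{*\prime}/f^*|\ge c|\omega|^\gamma$.

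**Theorem 3.2** *Let $\lambda=(1,u,\dots,u^p)^\top$, and let (E$_\gamma$) hold for some $\gamma\ge0$. Then the minimax rate is $n^{-(s-1)/(2s+2p\gamma+1)}$, and (3.3) attains it.*

**Remark 3.2:** For the logistic law, $f^{*\prime}/f^*=1/\omega-\pi\coth\pi\omega$, so (E$_0$) holds with $\kappa=3/4$ and $\kappa_0=1$. The Laplace law also satisfies (E$_0$). For these laws the regression rate holds at *every* fixed degree. Adding an independent normal component gives $\gamma=1$.

### 3.4 Normal Errors

Call $\lambda_j$ *of Laplace type* if $\lambda_j(u)=\int e^{ut}\nu_j(dt)$ for a compactly supported distribution $\nu_j$. Examples are the functions $u^re^{cu}$, with $r$ a nonnegative integer and $c$ real.

**Theorem 3.3** *Let $U\sim N(0,1)$ and $|\lambda(u)|\le Ce^{C|u|}$.*

*(a) If every $\lambda_j$ is of Laplace type, then $r_n$ is the minimax rate, (3.3) attains it, and $r_n=O(n^{-\epsilon})$ for some $\epsilon>0$. If the $\lambda_j$ are of the form $u^re^{cu}$ with highest power $p$, then $r_n\asymp n^{-(s-1)/(2s+2p+1)}$.*

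*(b) If some $\lambda_j$ is not of Laplace type, then no rate $n^{-\epsilon}$ with $\epsilon>0$ is attainable.*

*(c) If some $\lambda_j$ has polynomial growth but is not a polynomial, then no rate $o((\log n)^{1-s})$ is attainable. This is sharp: for $\lambda=(1,\cos u,\sin u)^\top$ the minimax rate is $(\log n)^{1-s}$.*

**Remark 3.3:** Part (c) is a gap theorem. Among terms of polynomial growth, the polynomials suggested by Christopeit and Hoderlein are the only way to beat a logarithm. Real exponentials do better still, since by (a) they cost nothing in the rate.

Splines can be as bad as no restriction at all. For $\lambda_1=\max(u,0)$, two partial integrations give $|\mu_1|\asymp\omega^{-2}e^{\omega^2/2}$, so $r_n\asymp(\log n)^{(1-s)/2}$.

### 3.5 Growing Degree

To see how near polynomials come to a general solution, we let the degree grow. Let $U\sim N(0,1)$, and let $V$ have a known normal law. Define $\mathcal Q_p$ as the class for polynomials of degree $p$, with two changes that make it comparable across $p$. The bounds on $g$ and $l$ in (A3) may hold with any constants, and the variance bound is replaced by $\mathbb E[Y^2|Z,U]\le2e^{X^2+U^2}$.

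**Theorem 3.4** *There is $\epsilon>0$ such that, for every sequence $1\le p=p_n\le\epsilon\log n$, the minimax rate over $\mathcal Q_p$ is*

$$\Big(\sqrt p\;n^{1/(2s+2p+1)}\Big)^{1-s}.$$

**Remark 3.4:** The formula runs from the polynomial rates of Theorem 3.3 to the logarithmic benchmark of Remark 3.1, which it reaches at $p\asymp\log n$. Every degree $p=o(\log n)$ improves on that benchmark.

## 4 Feasible Estimation

First-stage quantities are now estimated from an independent sample of size $n$, for instance half of the data.

**(A4)** There is a known set $\mathcal Z$ with $\mathbb P(Z\in\mathcal Z,V\in B)\ge c\operatorname{Leb}(B)$ for all Borel $B\subset[-2,2]$. Moreover, $\sup_{\mathcal Z}|\hat\Pi-\Pi|=O_P(\delta_n)$, where $n^{-1/2}\le\delta_n\to0$.

We compute $\hat m$ from the points $(X_i,\hat\Pi(Z_i))$ with $Z_i\in\mathcal Z$.

**Theorem 4.1** *Let (A4) hold, and let $U=\sigma U_0$, where the law of $U_0$ is known and $\hat\sigma-\sigma=O_P(\delta_n)$. Suppose that either*

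*(i) $U_0$ satisfies (E$_\gamma$), $\lambda=(1,\dots,u^p)^\top$, and $\rho=p\gamma$; or*

*(ii) $U_0$ is normal, the $\lambda_j$ are of the form $u^re^{cu}$, and $\rho$ is the highest power.*

*Then (3.3), computed with $\hat\sigma$ and $R=\delta_n^{-2/(2s+2\rho+1)}$, has error $O_P(R^{1-s})$.*

**Remark 4.1:** A linear first stage with bounded $\mathcal Z$ has $\delta_n=n^{-1/2}$, and the minimax rates are unchanged. Any polynomial first-stage rate gives a polynomial rate for $\theta$.

Finally, let $\Pi$ be known but $f$ unknown. For $h(x)=\int e^{i\omega x}\Lambda(d\omega)$ put $\|h\|_s=\int\langle\omega\rangle^s|\Lambda|(d\omega)$. Take $\lambda=(1,\dots,u^p)^\top$ with $p\ge1$, and let $\mathcal P_0(f)$ be the subclass of $\mathcal P(f,\lambda)$ on which $\|a_j\|_s\le L$ for $j\ge1$.

For $b>1$, let $\mathcal F_b$ consist of the mean-zero densities such that:

- $\mathbb Ee^{3|U|/4}\le M$ and $f(u)\ge e^{-5|u|/4}/M$;
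- $f^*\ne0$ and $|f^{*\prime}/f^*|\le M$ on the strip $|\operatorname{Im}\omega|<3/4$;
- $|f^*(\omega)|\ge\langle\omega\rangle^{-b}/M$ for real $\omega$.

Here $M$ is a constant, sufficiently large given $b$.

**Theorem 4.2** *(a) Over $\bigcup_{f\in\mathcal F_b}\mathcal P_0(f)$, the rate $n^{-(s-1)/(2s+1)}+(n/\log n)^{-(s-1)/(2b)}$ is attainable. The same expression without the logarithm is a lower bound.*

*(b) Fix $\eta>0$, and let $f$ range over the mean-zero densities with $|f/\varphi-1|\le\eta$ and $f^*$ free of real zeros. Then $(\log n)^{(1-s)/2}$ is a lower bound over $\bigcup_f\mathcal P_0(f)$.*

**Remark 4.2:** With a nonparametric error density as in (a), the regression rate is attainable if $b<s+\frac12$ and unattainable if $b>s+\frac12$. For $b\ge s+\frac12$ a logarithmic gap between our bounds remains. Part (b) shows that the known shape in Theorem 4.1(ii) cannot simply be dropped, even for the single interaction $g_1(X)U$.

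## 5 Outlook

Semilinear interaction does bridge the control function and IV approaches, but only for particular pairs of error law and interaction terms. Our arguments rely on a scalar regressor and on independence of $U$ and $Z$, and it would be useful to know what replaces $\mu$ without them. Choosing $\lambda$ from the data and deriving confidence intervals are also left open.

## 6 Appendix 1

### 6.1 Auxiliary Lemmata

Put $\underline f(x)=\min\{1,\inf_{|u-x|\le5}f(u)\}$. Let $\Gamma(x)\ge1$ bound $|m|$, the Lipschitz constant of $m$, and the conditional standard deviation of $Y$ on $[x-2,x+2]\times[-3,3]$, uniformly over the class. Define

$$W=\langle x\rangle^2\Gamma^2/\underline f,\qquad \|w\|_W^2=\iint w^2W.$$

A known $\Pi$ satisfies (A4) with $\delta_n=n^{-1/2}$.

**Lemma A1.1.** *Let (A4) hold. If $w$ is independent of the main sample and vanishes for $|v|>1$, then $\iint w(\hat m-m)=O_P(\delta_n\|w\|_W)$.*

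**Proof.** Work on the event $\sup_{\mathcal Z}|\hat\Pi-\Pi|\le\delta\le1$, where $\delta\ge\delta_n$ is a large multiple of $\delta_n$. For $y=(x,v)$, let $d(y)$ be the distance from $y$ to the nearest true point $(X_i,V_i)$ with $Z_i\in\mathcal Z$. The corresponding distance for the estimated points differs from $d(y)$ by at most $\delta$. For $y,y'\in\mathbb R\times[-1,1]$ with $|y-y'|\le2$,

$$\mathbb P(d(y')\ge r)\le\exp\{-cn\underline f(x)r^2\},\qquad0\le r\le1.\tag{A1.1}$$

Given the regressors and the auxiliary sample, the bias of $\hat m(y)$ is at most $2\Gamma(x)\min\{d(y)+\delta,1\}$. By (A1.1), this bound has expectation at most $C\delta\,\Gamma\underline f^{-1/2}$. Integrating against $|w|$ and applying Cauchy–Schwarz gives $C\delta\|w\|_W$.

The conditional variance of $\iint w\hat m$ is at most

$$\int\!\!\int|w\Gamma|(y)\,|w\Gamma|(y')\,\mathbf 1\{y,y'\text{ use the same observation}\}\,dy\,dy'.$$

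The event in braces implies $|y-y'|\le2$ and $\max\{d(y),d(y')\}\ge|y-y'|/2-\delta$. By (A1.1), the probability of this implied event integrates over $y'$ to at most

$$C\{\delta^2+1/(n\underline f(x))\}\le C\delta^2/\underline f(x).$$

By symmetry and $2\alpha\beta\le\alpha^2+\beta^2$, the expected conditional variance is at most $C\delta^2\|w\|_W^2$. ■

The function $k'\zeta$ has bounded Hölder norm of order $s-1$, and all moments of $K$ of positive order vanish. Hence $\int k'\psi-\theta=O(R^{1-s})$, and this also holds for Gaussian $\zeta$. Together with (3.2) and Lemma A1.1,

$$\hat\theta-\theta=O_P\big(R^{1-s}+\delta_n\|w\|_W\big).\tag{A1.2}$$

For $\zeta\in C_c^\infty$, the function $\psi^*$ is a constant multiple of $K^*(\cdot/R)*\zeta^*$. So on every horizontal strip, and for every $N$,

$$|\psi^*(\omega)|\le C_N\{1+(|\operatorname{Re}\omega|-R/2)_+\}^{-N}.\tag{A1.3}$$

**Lemma A1.2.** *Let $G$ be entire, write $z=x+iy$, and let $A,\tau\ge0$. Suppose that*

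$$|G(z)|\le C\langle z\rangle^Ne^{A|x|+y^2/2},\qquad|G(iy)|\le C\langle y\rangle^Ne^{\tau|y|}.$$

*Then $|G(z)|\le C'\langle z\rangle^Ne^{A|x|+\tau|y|}$.*

**Proof.** By symmetry it suffices to treat the first quadrant. For $\epsilon>0$ put

$$H(z)=G(z)(1+z)^{-N}e^{-Az+i\tau z+i\epsilon z^2}.$$

Then $|H|\le C'e^{y^2/2-2\epsilon xy}$, with $C'$ independent of $\epsilon$. So $|H|\le C'$ where $y\le4\epsilon x$, and the second hypothesis gives the same bound on the imaginary axis. The remaining sector is narrower than a right angle, and $H$ has order at most two there. The Phragmén–Lindelöf theorem gives $|H|\le C'$ on that sector. Let $\epsilon\to0$. ■

We also use the Paley–Wiener–Schwartz theorem (Hörmander (1983), Theorem 7.3.1): an entire function bounded by $C\langle z\rangle^Ne^{A|\operatorname{Im}z|}$ is the Fourier transform of a distribution supported in $[-A,A]$.

### 6.2 Proof of Theorem 2.1

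Put

$$D(v)=\int k(x)f(x-v)\,dx-\int a(x)^\top(\lambda f)(x-v)\,dx-\mathbb El(U).$$

This function is continuous, and (1.1) gives $D(V)=0$ almost surely. By (A1), $D\equiv0$. Next put

$$q(t)=\int k(x)\psi(x-t)\,dx-\int a(x)^\top\Psi(x-t)\,dx-\mathbb El(U)\int\psi,$$

which is continuous and of polynomial growth. Since $\Psi*f=\psi*(\lambda f)$, Fubini's theorem gives

$$\int q(v+u)f(u)\,du=\int\psi(t)D(v+t)\,dt=0\quad\text{for all }v.$$

As $f^*$ is smooth and has no zeros, every $\eta$ with $\eta^*\in C_c^\infty$ equals $f*\eta_1$ for a Schwartz function $\eta_1$. Thus $\int q\eta=0$ for all such $\eta$, and $q\equiv0$. Apply $q(0)=0$ to the pair $(\psi',\Psi')$ and integrate by parts. ■

### 6.3 Proof of Theorem 3.1

Let $R=R_n$, $S=S(R)$ and $t=c/\sqrt{nS}$, so that $tS=cR^{1-s}$. Define

$$k(x)=t\operatorname{Im}\int_1^R\omega|\mu|^2e^{i\omega x}d\omega,\qquad a_j(x)=t\operatorname{Im}\int_1^R\omega\,\overline{\mu_j}\,e^{i\omega x}d\omega.$$

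Set $Y=a(X)^\top\lambda(U)+\xi$, with independent $\xi\sim N(0,1)$. Since

$$\mathbb E[\lambda_j(U)e^{i\omega X}|Z]=\mu_j(\omega)\,\mathbb E[e^{i\omega X}|Z],$$

we have $\mathbb E[Y-k(X)|Z]=0$. Moreover, $|\mu_j|\le|\mu|^2$, so $\|k\|_s$ and all $\|a_j\|_s$ are at most $2^sR^{s-1}tS=2^sc$. For small $c$ this law therefore belongs to $\mathcal P(f,\lambda)$, and it has $\theta=tS=cr_n$.

Compare it with the law having $k=0$ and $a=0$. By Plancherel's identity, the Kullback–Leibler divergence between the samples is

$$\frac n2\,\mathbb E\big(a(X)^\top\lambda(U)\big)^2\le\frac n2\|f_V\|_\infty\big\|\mathbb E\lambda\lambda^\top\big\|\int|a|^2\le C\big\|\mathbb E\lambda\lambda^\top\big\|\,nt^2S,$$

where the matrix norm is the operator norm. Since $nt^2S=c^2$, Le Cam's two-point inequality completes the proof. ■

### 6.4 Proof of Theorem 3.2

Here $\mu_j=(-i)^jf^{*(j)}/f^*$, so $\mu_{j+1}=\mu_1\mu_j-i\mu_j'$. Induction and Cauchy's estimates give, on every narrower strip,

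$$\mu_j=\mu_1^j+O\big(\langle\omega\rangle^{(j-1)\gamma}\big),\qquad j\ge1.$$

With $\rho=p\gamma$, it follows that $|\mu|\le C\langle\omega\rangle^\rho$ on such a strip and $|\mu|\asymp\langle\omega\rangle^\rho$ on the real line. (For $\rho=0$ use $\mu_0=1$.) Theorem 3.1 gives the lower bound.

Choose $\kappa_1\in(\kappa_0/2,\kappa)$. Shifting the contour to $\operatorname{Im}\omega=\pm\kappa_1$ and using (A1.3) and Plancherel's identity,

$$\|e^{\kappa_1|x|}\Psi\|_2+\|e^{\kappa_1|x|}\Psi'\|_2\le CR^{\rho+3/2}.\tag{A1.4}$$

We have $\lambda(x-v)=A(x)\lambda(-v)$ for a unit triangular polynomial matrix $A(x)$. Hence $\det\Sigma$ is constant and $e$ is polynomial in $x$. Also $W\le C\langle x\rangle^Ce^{\kappa_0|x|}$. Therefore $\|w\|_W\le CR^{\rho+3/2}$. Take $R=n^{1/(2s+2\rho+1)}$ in (A1.2). ■

### 6.5 Proof of Theorem 3.3

*Part (a).* The function $\mu_j$ is the Fourier transform of the compactly supported distribution $T_j=e^{t^2/2}\nu_j$. It is thus polynomially bounded, which gives $r_n=O(n^{-\epsilon})$. The functions $\Psi_j=T_j*\psi$ are supported in a fixed compact set. By (A1.3),

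$$\|w\|_W^2\le C\int(1+\omega^2)|\mu|^2|\psi^*|^2d\omega\le C\{1+S(R)\}.$$

Now (A1.2) with $R=R_n$ gives the rate $r_n$. For $\lambda_j=u^re^{cu}$ we have $\mu_j=\partial_c^r\,e^{c^2/2+ic\omega}$, whose modulus is of exact order $\omega^r$.

*Parts (b) and (c).* Suppose $|\lambda_j(u)|\le C\langle u\rangle^Ne^{A|u|}$, and define the entire functions

$$F(z)=\int\lambda_j(u)\varphi(u-z)\,du,\qquad G(z)=\int_0^zF.$$

Then $F(i\omega)=\mu_j(\omega)$. Since $|\varphi(u-z)|=\varphi(u-x)e^{y^2/2}$,

$$|G(z)|\le C\langle z\rangle^{N+1}e^{A|x|+y^2/2}.$$

By Cauchy–Schwarz, $|G(iy)|\le C+\{|y|S(|y|)\}^{1/2}$ for $|y|\ge1$.

If a rate $n^{-\epsilon}$ is attainable, Theorem 3.1 gives $R_n\ge cn^{\epsilon/(s-1)}$. Since $S(R_n)\le n$ and $S$ is increasing, $S$ is polynomially bounded. Lemma A1.2 with $\tau=0$, followed by Cauchy's estimate, gives $|F(z)|\le C\langle z\rangle^{N'}e^{A|x|}$. By Paley–Wiener–Schwartz, $\mu_j=T^*$ for a compactly supported distribution $T$. Hence $\lambda_j\varphi=T*\varphi$, that is,

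$$\lambda_j(u)=\int e^{ut-t^2/2}\,T(dt).$$

This proves (b).

For (c) take $A=0$, and suppose that $\log S(R)=o(R)$. Lemma A1.2 then applies for every $\tau>0$. So $G$, restricted to the real line, has Fourier transform supported at the origin, and $G$ is a polynomial. Then $\mu_j$ is a polynomial, $\lambda_j\varphi$ is a combination of derivatives of $\varphi$, and $\lambda_j$ is a polynomial, contrary to assumption.

Therefore $S(R)\ge e^{cR}$ along an unbounded sequence of values $R$. For $n=\lfloor e^{cR}\rfloor$ we obtain $R_n\le R\le C\log n$, and Theorem 3.1 gives the first claim.

In the trigonometric case, $\mu=(1,e^{-1/2}\cosh\omega,ie^{-1/2}\sinh\omega)^\top$, so $r_n\asymp(\log n)^{1-s}$. For the upper bound take $\zeta=e^{-x^2}$. The $\Psi_j$ are combinations of $\psi(x)$ and $\psi(x\pm i)$. Since $|K(z)|+|K'(z)|\le Ce^{|\operatorname{Im}z|/2}$,

$$|\Psi|+|\Psi'|\le CR^2e^{R/2}\langle x\rangle e^{-x^2}.$$

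The function $e$ is smooth and periodic in $x$, and $W\le Ce^{x^2}$. Thus $\|w\|_W\le CR^2e^{R/2}$. Take $R=\frac12\log n$ in (A1.2). ■

### 6.6 Proof of Theorem 3.4

Use the orthonormal Hermite basis $\lambda_j=He_j/\sqrt{j!}$, for which $\mu_j=(i\omega)^j/\sqrt{j!}$. Cramér's inequality states that $|\lambda_j(u)|\le1.09\,e^{u^2/4}$ (Abramowitz and Stegun (1964), 22.14.17). Put $N=n^{1/(2s+2p+1)}$. All constants below are independent of $p$.

*Lower bound.* For $R\ge2$ we have $S(R)\ge(R/2)^{2p+3}p^{-p}$, and hence $R_n\le2\sqrt p\,N$. In Section 6.3 we now have $\mathbb E\lambda\lambda^\top=I$. The alternative constructed there satisfies

$$|a(x)|^2\le t^2R_nS(R_n)=c^2R_n/n.$$

By Cramér's inequality it lies in $\mathcal Q_p$ for large $n$. So that argument applies uniformly in $p$.

*Upper bound.* Let $H=[-\sqrt p,\sqrt p]$. The Legendre polynomial of degree $j$ is bounded by $(1+2|t|)^j$ on the real line. Expanding a polynomial $Q$ of degree at most $p$ in the Legendre basis of $H$ therefore gives

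$$\mathbb EQ(U)^2\le(p+1)^2\,\mathbb Ee^{4\sqrt p|U|}\int_HQ^2\le C^p\int_HQ^2.$$

By Riesz representation there are $e_0,\dots,e_p\in L^2(H)$, extended by zero, with $\int e_j\lambda_i=\mathbf 1\{i=j\}$ and $\|e_j\|_2\le C^p$.

Choose $B$ with $e^{x^2+u^2}/\{\varphi(u)f_V(x-u)\}\le Ce^{B(x^2+u^2)}$. Take $\zeta=e^{-Bx^2}$, so that $\Psi_j=(-1)^j\psi^{(j)}/\sqrt{j!}$, and use the estimator

$$\check\theta=-\frac1n\sum_{i=1}^n\frac{Y_i\sum_j\Psi_j'(X_i)e_j(U_i)}{\varphi(U_i)f_V(V_i)}.$$

Since $\int\Psi_j'=0$, the function $l$ drops out of its mean. By (2.2), that mean is $\int k'\psi=\theta+O(R^{1-s})$.

We have $\|K^{(i)}\|_2\le\|K\|_2$. Cramér's inequality gives $|\zeta^{(i)}(x)|e^{Bx^2/2}\le C^{i+1}\sqrt{i!}$. By Leibniz's rule,

$$\int|\psi^{(r)}|^2e^{Bx^2}dx\le CR\,(R+C\sqrt r)^{2r}.$$

For $R\ge\sqrt p$ it follows that

$$\operatorname{Var}\check\theta\le\frac{C^p}n\sum_{j\le p}\frac{R^{2j+3}}{j!}\le\frac{C_1^p}n\,R^{2p+3}p^{-p}.$$

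Take $R=c_1\sqrt p\,N$. The last bound, divided by $R^{2-2s}$, equals $C_1^pc_1^{2s+2p+1}p^{s+1/2}$, which is at most one for small $c_1$. Finally, $\log N\ge1/\{(2s+3)\epsilon\}$, so $R\ge\sqrt p$ when $\epsilon$ is small. ■

## 7 Appendix 2

**Proof of Theorem 4.1.** At scale $\sigma'$ the multipliers are $\sigma'^j\mu_j^0(\sigma'\omega)$ in case (i), where $\mu^0$ belongs to $U_0$. In case (ii) they are $\partial_c^r\exp(\sigma'^2c^2/2+i\sigma'^2c\omega)$.

For $\sigma'$ near $\sigma$, they are $O(\langle\omega\rangle^\rho)$ on a fixed strip $|\operatorname{Im}\omega|\le\kappa_1$, and their $\sigma'$-derivatives are $O(\langle\omega\rangle^{\rho+1})$ there. In case (i) we can take $\kappa_1>\kappa_0/(2\sigma)$. In case (ii) the resulting $\Psi_j$ are supported in a fixed compact set.

Let $\hat\Psi$ and $\hat w$ be computed with $\hat\sigma$. As in (A1.4), with probability tending to one,

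$$\|\hat w\|_W\le CR^{\rho+3/2},\qquad\|e^{\kappa_1|x|}(\hat\Psi-\Psi)\|_2\le C|\hat\sigma-\sigma|R^{\rho+3/2}.$$

The first equality in (3.2) also holds for $\hat\Psi$. Hence

$$\iint\hat wm-\int k'\psi=\int a'^\top(\hat\Psi-\Psi)=O_P(\delta_nR^{\rho+3/2}).$$

Lemma A1.1 now bounds the total error by $O_P(R^{1-s}+\delta_nR^{\rho+3/2})$. ■

**Proof of Theorem 4.2.**

*Step 1: Upper bound in (a).* The empirical characteristic function of the auxiliary $U_i$, and its first $p$ derivatives, have error $O_P(\sqrt{\log n/n})$ uniformly on $[-n,n]$ and over $\mathcal F_b$. This follows by truncating at $|U|\le C\log n$ and applying Bernstein's inequality on a grid of mesh $1/n$.

Let $\tilde f\in\mathcal F_b$ minimize the same uniform distance to the empirical quantities, up to $1/n$. Then

$$\eta_n:=\max_{j\le p}\sup_{|\omega|\le n}|\tilde f^{*(j)}-f^{*(j)}|=O_P\big(\sqrt{\log n/n}\big).$$

Compute (3.3) with the multiplier $\tilde\mu$ of $\tilde f$ and $R=n^{1/(2s+1)}$. Section 6.4 gives $\|\tilde w\|_W\le CR^{3/2}$ uniformly over $\mathcal F_b$. Both multipliers are bounded, and

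$$\tilde\mu_j-\mu_j=\big\{(-i)^j(\tilde f^{*(j)}-f^{*(j)})-\tilde\mu_j(\tilde f^*-f^*)\big\}/f^*.$$

So $|\tilde\mu-\mu|\le C\min\{1,\eta_n\langle\omega\rangle^b\}$ on $[-n,n]$. Using $\tilde\mu_0=\mu_0$, $\|a_j\|_s\le L$ for $j\ge1$, and $\|\psi^*\|_\infty\le C$,

$$\Big|\int a'^\top(\tilde\Psi-\Psi)\Big|\le C\sup_\omega\langle\omega\rangle^{1-s}|\tilde\mu-\mu|\le C\big(\eta_n+\eta_n^{(s-1)/b}+n^{1-s}\big).$$

Adding the errors in (A1.2) gives the stated rate.

*Step 2: A common construction.* Put $\xi_R(u)=\varphi(u)(\cos Ru-e^{-R^2/2})$. This function is even, integrates to zero, and has

$$\xi_R^*(\omega)=\tfrac12e^{-(\omega-R)^2/2}+\tfrac12e^{-(\omega+R)^2/2}-e^{-(R^2+\omega^2)/2}.$$

Given an even density $f_0\ge c\varphi$, let $f_1=f_0+\epsilon\xi_R$ and write $f_1^*=f_0^*(1+q)$. Then $\chi^2(f_1,f_0)\le C\epsilon^2$.

Under either density, let $Y=A\,U\cos(\omega X)$ plus independent standard normal noise. With $\beta_i=-f_i^{*\prime}(\omega)/f_i^*(\omega)$, the IV solutions are $k_i(x)=-A\beta_i\sin\omega x$. Hence

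$$|k_1'(0)-k_0'(0)|=A\,\omega\,\frac{|q'(\omega)|}{|1+q(\omega)|}.\tag{A2.1}$$

The law of $Y$ given $(Z,U)$ is the same in both cases. So (A2.1) is a lower bound when $n\epsilon^2$ is small, provided both laws belong to the class.

*Step 3: Lower bound in (a).* The first term comes from Section 6.3, whose alternative lies in $\mathcal P_0(f)$.

For the second term take $f_0^*=(1+\omega^2)^{-b/2}$. This symmetrized gamma density is positive and continuous, with tails of order $|u|^{b/2-1}e^{-|u|}$. Let $R=n^{1/(2b)}$ and $\epsilon=cR^{-b}=cn^{-1/2}$. On the strip $|\operatorname{Im}\omega|<3/4$ we have $|q|+|q'|\le Cc$. So $f_0,f_1\in\mathcal F_b$ for small $c$ and large $M$.

Moreover, $q'(R+1)\to-\frac c2e^{-1/2}$, and the $\beta_i$ are bounded. With $\omega=R+1$ and $A=c'\omega^{-s}$ for small $c'$, both laws are admissible. Then (A2.1) is of order $R^{1-s}=n^{-(s-1)/(2b)}$.

*Step 4: Part (b).* Take $f_0=\varphi$, $\epsilon=1/n$ and $\omega=R=2\sqrt{\log n}$. Now

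$$q(t)=\epsilon e^{-R^2/2}(\cosh Rt-1)\ge0,$$

so $f_1^*$ has no real zeros, and $|f_1/\varphi-1|\le2/n$. We have $q(R)\sim n/2$ and $q'(R)/\{1+q(R)\}\sim R$. Thus $\beta_0=R$ and $\beta_1=o(R)$. With $A=c'R^{-s-1}$ both laws are admissible, and (A2.1) is of order $R^{1-s}\asymp(\log n)^{(1-s)/2}$. ■
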